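# FEWER EXAMPLES THAN WEIGHTS: A SHARP RECOVERY THRESHOLD FOR SIGN-EMBEDDED BINARY NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random sign embedding turns a neuron with $p$ real weights into a binary neuron of width $N$. Its output is a Monte Carlo estimate of a lossless transform of the original output, which suggests that it is a noisier teacher. We ask how many outputs are needed to learn it, and find that it is a more informative one. For Gaussian embeddings, isotropic inputs, and every polynomial width $N\ge p$, exact recovery of the binary code has a sharp threshold at $n^\star=H/\log(N/\sqrt p)$ examples, where $H$ is the entropy of the code. For $N=p^\gamma$ with $\gamma>1$, this is asymptotically $\frac{2\gamma-2}{2\gamma-1}\,p$. Below the threshold, the optimal error in the latent weights is $1-n/p+o(1)$, the same as in full precision. Above it, whenever $N/p\to\infty$, every student that fits the data has the teacher's code and lies within $O(p/N)$ of its weights. The proofs rest on a collision bound for dependent sign measurements that is accurate up to a factor $e^{o(p)}$.

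## 1 INTRODUCTION

Random sign embeddings replace the inner product of unit vectors $w,x\in\mathbb R^p$ by the low-bit score

$$z_G(w,x)=\frac1N\,\mathtt{sign}(Gw)^\top\mathtt{sign}(Gx),$$

where $G\in\mathbb R^{N\times p}$ is Gaussian (Aghasi et al., 2025). The mean of this score is $\frac2\pi\arcsin(w^\top x)$. AngularQ (Anonymous, 2026) builds a training method on this identity and studies it in a teacher–student model with a shared embedding. As $N$ grows, the teacher in that model approaches a full-precision neuron, which takes about $p$ examples to learn. At the same time its code gets longer. *How many examples does the binary teacher take, and what do fewer examples reveal?*

We discuss the wider literature in Appendix 4 and recall the closest results here. The proof of Theorem 2.2 of Anonymous (2026) shows that all codes have distinct score vectors once $n\gtrsim\alpha_U N/\log N$, where $\alpha_U$ bounds the norm of the input Gram matrix. Since $n/\alpha_U\le p$, this condition can hold only when $N=O(p\log p)$. For isotropic inputs and larger polynomial widths, the rank theorem of Becchetti et al. (2026) gives identification from $O(N)$ examples. Their anti-concentration lemma, combined with the region count of Cover (1965), lowers this to $O(p\log(eN/p))$.

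**Our Results.** We locate the threshold, including its leading constant. It is smaller than the last bound by a factor of order $\log p$, and it stays below $p$ at every polynomial width. We also determine the whole learning curve below it.

For instance, take $N=p^2$. The optimal squared error follows the full-precision line $1-n/p$ until $n=2p/3$, where it falls from $1/3$ to zero. The Monte Carlo error is a deterministic function of the code, and at this point it discloses the directions that no input has measured.

**Proof Overview.** The same matrix generates both the code and the measurements, and $N$ signs are computed from only $p$ real variables. The usual independence arguments therefore do not apply. We use a geometric fact instead: the score difference of two neurons $w,w^\star$ is *monotone* as the input moves along $w-w^\star$. We integrate along this direction first and decouple the examples afterwards. In this order, the Gaussian Hölder inequality is applied to functions with an essentially deterministic upper bound, and it loses almost nothing.

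**Scope and Organization.** The results concern information rather than running time. Section 2 states them, Section 3 discusses them, and Section 5 contains the proofs.

**Notations.** Logarithms are natural, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\kappa=\sqrt{2/\pi}$. We write $\hat x=x/\|x\|$ and $\Pi_u^\perp=I-uu^\top$ for a unit vector $u$. Limits are taken as $p\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 2 LEARNING A SIGN-EMBEDDED NEURON FROM ITS SCORES

**Assumption 2.1.** *The width satisfies $p\le N\le p^A$ for a fixed $A\ge2$. The embedding $G$ has independent standard Gaussian rows $g_j$. The teacher $w^\star$ and the inputs $x_1,\dots,x_n$ are uniform on $\mathbb S^{p-1}$, and all these variables are independent.*

The learner sees $G$, the inputs, and the scores $z_G(w^\star,x_i)$. Write $f=N/p$ for the expansion factor. A *code* is a vector $\sigma\in\{\pm1\}^N$ of the form $\mathtt{sign}(Gw)$, and $\operatorname{vol}(\sigma)$ is the fraction of the sphere that produces it. The teacher's code $\sigma^\star=\mathtt{sign}(Gw^\star)$ has conditional entropy

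$$H=\mathbb E[-\log\operatorname{vol}(\sigma^\star)].$$

**Proposition 2.1** (Entropy of the Code)**.** *Under Assumption 2.1, $H\ge cp$ for a constant $c>0$, $H=p\log f+O(p)$, and $\operatorname{Var}(\log\operatorname{vol}(\sigma^\star))\le2N$.*

*Proof.* See Section 5.2. □

The integer $Nz_G(w^\star,x_i)$ varies on the scale $N/\sqrt p$. Dividing the information in the code by the most that one typical score can carry gives

$$n^\star=\frac{H}{\log(N/\sqrt p)}.\tag{1}$$

Let $\mathrm{Rec}_n$ be the largest probability with which an estimator can output $\sigma^\star$. Let $\mathrm{MMSE}_n$ be the smallest mean squared error of an estimator of $w^\star$.

For comparison, a full-precision teacher reveals exactly the projection of $w^\star$ onto the span of the inputs. Its optimal error for $n\le p$ is therefore $1-n/p$.

**Theorem 2.1** (Sharp Threshold and Learning Curve)**.** *Under Assumption 2.1, fix $\varepsilon\in(0,1)$.*

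**(a)** *If $n\ge(1+\varepsilon)n^\star$, then $\mathrm{Rec}_n\to1$.*

**(b)** *If $n\le(1-\varepsilon)n^\star$, then $\mathrm{Rec}_n\to0$ and*

$$\mathrm{MMSE}_n=1-\frac np+o(1).$$

*Proof.* See Section 5.4. □

For wide embeddings, fitting the data is enough to attain the threshold.

**Theorem 2.2** (Every Interpolating Student Recovers the Teacher)**.** *Under Assumption 2.1, suppose that $f\to\infty$ and, for a fixed $\varepsilon>0$,*

$$n\ge(1+\varepsilon)\,\frac{p\log(N/p)}{\log(N/\sqrt p)}.$$

*There is a constant $L$ such that the following holds with high probability. Every $w\in\mathbb S^{p-1}$ for which $Gw$ has no zero entry and $z_G(w,x_i)=z_G(w^\star,x_i)$ for all $i$ satisfies*

$$\mathtt{sign}(Gw)=\sigma^\star,\qquad\|w-w^\star\|\le Lp/N.$$

*Proof.* See Section 5.3. □

The student may depend arbitrarily on the embedding and the data. By rotational invariance, the theorem also holds for any teacher fixed in advance. It cannot hold in general for all teachers at once.

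**Proposition 2.2** (Teachers Adapted to the Embedding)**.** *Let $N\ge p\ge3$ and $n<\lfloor\frac{p-1}2\rfloor\log f/\log p$. For almost every $G$ and any $n$ inputs lying on none of its hyperplanes, two distinct codes have the same scores.*

*Proof.* See Section 5.5. □

## 3 CONSEQUENCES AND DISCUSSION

**Dependence on the Width.** Table 1 evaluates (1). For fixed $f$, the entropy is that of the teacher–student perceptron. Barbier et al. (2019) prove that $H/p$ converges to

$$s(f)=\min_{0\le q<1}\Big\{f\,\mathbb E\,h_2\Big(\Phi\big(Z\sqrt{q/(1-q)}\big)\Big)-\frac{q+\log(1-q)}2\Big\},$$

where $h_2$ is binary entropy in nats and $Z\sim\mathcal N(0,1)$. Our proofs do not use this formula.

Table 1: Leading order of the recovery threshold.

| Width $N$ | $fp$, $f$ fixed | $p\log p$ | $p^{3/2}$ | $p^2$ | $p^\gamma$, $\gamma>1$ |
|---|---|---|---|---|---|
| $n^\star$ | $\dfrac{2s(f)\,p}{\log p}$ | $\dfrac{2p\log\log p}{\log p}$ | $\dfrac p2$ | $\dfrac{2p}3$ | $\dfrac{2\gamma-2}{2\gamma-1}\,p$ |

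**Typical and Worst-Case Teachers.** At width $p^\gamma$, a typical teacher needs fewer than $p$ examples. By Proposition 2.2, separating all teachers needs at least $(\gamma-1-o(1))p/2$ examples, even with designed inputs. The ratio between the two is unbounded as $\gamma$ grows.

**Concluding Remarks.** The population description of a sign-embedded layer predicts the optimal error correctly up to $n^\star$. For wide embeddings it then misses a jump to exact recovery. Our analysis assumes exact scores, a Gaussian embedding, and isotropic inputs. We do not know whether an efficient algorithm, such as surrogate-gradient training, can reach the threshold. The lower bound applies to every algorithm.

# APPENDIX

## 4 AN OVERVIEW OF RELATED RECOVERY PROBLEMS

**Coin Weighing and Pooled Data.** Recovering a binary vector from integer sums is the coin-weighing problem of Erdős & Rényi (1963). For random designs with independent entries, El Alaoui et al. (2019) and Scarlett & Cevher (2017) obtained sharp thresholds. The entropy ratio in (1) follows their pattern. In our problem the signal is a region of a hyperplane arrangement, and the queries are regions of the same arrangement. This dependence changes the spread of a measurement from $\sqrt N$ to $N/\sqrt p$.

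**All-or-Nothing Transitions.** Reeves et al. (2019) and Niles-Weed & Zadik (2021) prove jumps from trivial to perfect estimation in other models. Our lower bound uses the planting change of measure and the conditioning on typical events that are standard in this area. At width $p^\gamma$, the phase below our threshold is nontrivial. Identifying it requires accuracy $e^{o(p)}$ for probabilities of order $e^{-\Theta(p\log p)}$.

**Sign Matrices.** Decoupling examples by the Gaussian Hölder inequality comes from Anonymous (2026), and Lemma 5.5 is their argument. Applied directly to collision indicators, that inequality divides the exponent by $\alpha_U$. Lemmas 5.2 and 5.3 remove this loss. Using monotonicity for anti-concentration goes back to Erdős (1945). The accuracy $O(p/N)$ obtainable from a known code is the familiar rate for learning halfspaces (Long, 2003).

## 5 TECHNICAL PROOFS

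### 5.1 Conventions and Auxiliary Lemmas

Scores do not depend on the lengths of the inputs, so we take $X=[x_1,\dots,x_n]$ to be standard Gaussian. Put

$$S_{ij}=\operatorname{sign}(g_j^\top x_i),\qquad Y(w)=S\,\mathtt{sign}(Gw),\qquad Y^\star=Y(w^\star),\qquad\alpha=n/p.$$

By passing to subsequences, it suffices to treat two cases. We use Proposition 2.1, whose proof does not depend on this reduction.

- In the *bounded case*, $f=O(1)$ and $n^\star\asymp p/\log p$.
- In the *wide case*, $f\to\infty$. After halving $\varepsilon$ we may replace $H$ by $p\log f$ in (1). Then $(N/\sqrt p)^{n^\star}=f^p$ and $n^\star\le(1-\frac1{2A-1})p$.

Additional examples only help recovery. In the recovery statements we may therefore take $\varepsilon$ small and $n=\lceil(1+\varepsilon)n^\star\rceil$. Thus, throughout,

$$\alpha\le1-\frac1{2A},\qquad n/N\to0.$$

Constants $c,C$ may depend on $A$, on $\varepsilon$, and on the bound for $f$ in the bounded case. They do not depend on the small parameters $\eta,\delta,\zeta$ introduced below.

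Standard Gaussian estimates show that the following event has high probability:

$$\mathcal X=\Big\{c\sqrt p\le s_{\min}(X)\le s_{\max}(X)\le3\sqrt p,\quad\max_i\big|\|x_i\|/\sqrt p-1\big|\le p^{-1/4}\Big\}.$$

On $\mathcal X$, the Gram matrix of the normalized inputs has norm at most $10$.

If $w$ is uniform and independent of $w^\star$, then $\rho=w^\top w^\star$ and $d=\|w-w^\star\|$ have densities at most

$$\tfrac12\sqrt p\,(1-\rho^2)^{(p-3)/2}\qquad\text{and}\qquad\sqrt p\,d^{\,p-2},\tag{2}$$

respectively. Also $\mathbb P(\rho\ge\zeta)\le e^{-p\zeta^2/2}$.

**Lemma 5.1** (Gaussian Hölder Inequality)**.** *Let $u_1,\dots,u_n\in\mathbb R^k$ be jointly Gaussian, each standard, with joint covariance at most $\beta I$. For nonnegative measurable $F_i$,*

$$\mathbb E\prod_iF_i(u_i)\le\prod_i\big(\mathbb EF_i(u_i)^\beta\big)^{1/\beta}.$$

*Proof.* See Theorem 1(i) of Chen et al. (2015). □

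The error terms in the next two lemmas are uniform over all admissible parameters.

**Lemma 5.2** (Time Spent at a Level)**.** *Let $\nu=p^{-0.6}$, $T=[-p^{-0.4},p^{-0.4}]$, and $k\le N$. For $j\le k$, fix $a_j\in[0,p^{0.05}]$ and $|e_j|\le p^{-0.1}$, with $\Lambda:=\sum_ja_j\ge p^{0.9}$. Let $b_j\sim\mathcal N(0,1-\nu^2)$ and $\xi_j\sim\mathcal N(0,1)$ be independent. Outside an event for $b$ of probability $p^{-\omega(1)}$, every nondecreasing function $h$ satisfies*

$$\int_T\mathbb P_\xi\Big(h(t)+\sum_j\operatorname{sign}(b_j+\nu\xi_j+e_j+a_jt)=0\Big)\,dt\le(1+o(1))\frac{\sqrt{2\pi}}\Lambda.$$

*Proof.* Put $y_j=(b_j+e_j+a_jt)/\nu$. Given $b$, the sum of signs has mean $\mu(t)$ and variance $V(t)$, where

$$\mu'(t)=\sum_j\frac{2a_j}\nu\phi(y_j),\qquad V(t)=\sum_j4\Phi(y_j)(1-\Phi(y_j)).$$

Since $e_j+a_jt=o(1)$ uniformly on $T$,

$$\mathbb E\mu'(t)=\sum_j2a_j\phi(e_j+a_jt)=(1+o(1))\kappa\Lambda,\qquad\mathbb EV(t)=(1+o(1))c_0k\nu,$$

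where $c_0=4\phi(0)\int\Phi(1-\Phi)$.

The summands of $\mu'$ lie in $[0,p^{0.65}]$. Those of $V$ lie in $[0,1]$, and $k\ge p^{0.85}$. In both sums, the mean is therefore at least $cp^{0.25}$ times the bound on a summand. By Chernoff's inequality, a relative error above $1/\log p$ has probability $p^{-\omega(1)}$.

Both functions have Lipschitz constants polynomial in $p$. A union bound over a grid of polynomial size shows that, with probability $1-p^{-\omega(1)}$,

$$\mu'\ge(1-o(1))\kappa\Lambda,\qquad V_-\le V\le V_+\qquad\text{on }T,$$

where $V_\pm=(1\pm o(1))c_0k\nu$. Fix such a $b$.

We use the local limit theorem for independent Bernoulli variables (Davis & McDonald, 1995). It states that a sum $W$ of independent signs, with mean $\mu$ and variance $V$, satisfies

$$\mathbb P(W=y)\le\frac2{\sqrt{2\pi V}}e^{-(y-\mu)^2/(2V)}+\frac CV.$$

For deviations above $\sqrt{V_+}\log p$, we use Bernstein's inequality instead. The integrand in the lemma is then at most $\Psi(\mu(t)+h(t))+p^{-\omega(1)}$, where

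$$\Psi(y)=\frac2{\sqrt{2\pi V_-}}e^{-y^2/(2V_+)}+\frac C{V_-}\mathbf 1\{|y|\le\sqrt{V_+}\log p\},\qquad\int_{\mathbb R}\Psi=2+o(1).$$

The function $\mu+h$ increases at rate at least $(1-o(1))\kappa\Lambda$. Hence the integral over $T$ is at most $(2+o(1))/(\kappa\Lambda)+p^{-\omega(1)}$. The last term is negligible because $\Lambda$ is polynomially bounded, and $2/\kappa=\sqrt{2\pi}$. □

**Lemma 5.3** (Collision Bound)**.** *Fix orthonormal $u,m\in\mathbb R^p$. For $j$ in a set $J$ of size at most $N$, let*

$$\tilde g_j=a_ju+c_jm+g_j^\perp,$$

*where $a_j\ge0$ and $c_j$ are fixed. Let the $g_j^\perp$ be standard Gaussian in $\{u,m\}^\perp$, independent of one another and of $X$. Call $j$ regular if $a_j^2+c_j^2\le p^{0.1}$, and define the slope $\Lambda=\sum_{j\text{ regular}}a_j$. If $\Lambda\ge p^{0.9}$, then*

$$\mathbb P\Big(\mathcal X,\ \sum_{j\in J}\operatorname{sign}(\tilde g_j^\top x_i)=0\text{ for all }i\ \Big|\ \Pi_u^\perp X\Big)\le e^{o(p)}\Big(\frac{\sqrt p}\Lambda\Big)^n.$$

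*Proof.* The claim is trivial for $n\le2$. Write $x_i=t_iu+s_im+x_i^\perp$ and $r_i=\|x_i^\perp\|$, and let $\Gamma$ be the Gram matrix of the $x_i^\perp$. Under the conditioning, the $t_i$ remain independent standard Gaussians.

We may assume that $\mathcal X$ holds for some value of $t$. Since $X^\top X=\Gamma+tt^\top+ss^\top$, this implies the following:

- $\Gamma\preceq9pI$, and all but two eigenvalues of $\Gamma$ are at least $cp$.
- Every $r_i$ is at most $(1+o(1))\sqrt p$, and at most $36$ of them are below $\sqrt p/2$.
- At most $9p^{0.4}$ indices have $|s_i|>p^{0.3}$.

*Discarding a few examples.* Let $U\in\mathbb R^{n\times2}$ contain the bottom two eigenvectors of $\Gamma$, so that $\Gamma\succeq cp(I-UU^\top)$. Choose two rows $U_{i_1},U_{i_2}$ with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Therefore

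$$I_2=\sum_iU_iU_i^\top\preceq2n\big(U_{i_1}U_{i_1}^\top+U_{i_2}U_{i_2}^\top\big).$$

Deleting these two rows from $U$ leaves a matrix of squared norm at most $1-1/(2n)$.

Discard $i_1$, $i_2$, and all indices with $r_i<\sqrt p/2$ or $|s_i|>p^{0.3}$. This removes $O(p^{0.4})$ examples. On the rest, the correlation matrix $\Sigma_{ii'}=\Gamma_{ii'}/(r_ir_{i'})$ satisfies

$$\nu^2I\preceq(c/p)I\preceq\Sigma\preceq36I.$$

*Integrating along the monotone direction.* Condition on the irregular vectors. For each regular $j$, represent

$$(g_j^\perp)^\top x_i^\perp/r_i=b_{ij}+\nu\xi_{ij},$$

where $b_{\cdot j}\sim\mathcal N(0,\Sigma-\nu^2I)$ and the $\xi_{ij}$ are independent standard Gaussians. Given $b$, the equations for different $i$ are independent. The probability of the $i$th is a function $F_i(b_{i\cdot})\le1$.

Apply Lemma 5.2 with $t=t_i/r_i$ and $e_j=c_js_i/r_i$. The irregular vectors contribute a function $h(t)$, which is nondecreasing because every $a_j\ge0$. The variable $t_i/r_i$ has density at most $r_i/\sqrt{2\pi}$, and it leaves $T$ with probability $p^{-\omega(1)}$. Hence $F_i\le(1+o(1))\sqrt p/\Lambda$ outside an event of probability $p^{-\omega(1)}$. It follows that

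$$(\mathbb EF_i^{40})^{1/40}\le(1+o(1))\sqrt p/\Lambda.$$

*Decoupling.* The standardized blocks $b_{i\cdot}/\sqrt{1-\nu^2}$ have joint covariance at most $40I$. Lemma 5.1 bounds $\mathbb E\prod_iF_i$ by the product of these norms. Restoring the discarded examples in the exponent costs a factor $p^{O(p^{0.4})}=e^{o(p)}$. □

**Applying the Bound to Two Neurons.** Let $w\ne\pm w^\star$ be a unit vector, and let $\sigma\in\{\pm1\}^N$ satisfy $\sigma_jg_j^\top w\ge0$ for all $j$. Set

$$d=\|w-w^\star\|,\quad u=\frac{w-w^\star}d,\quad m=\frac{w+w^\star}{\|w+w^\star\|},\quad J=\{j:\sigma_j\ne\sigma_j^\star\},\quad\tilde g_j=\sigma_jg_j.$$

Then $(S\sigma-S\sigma^\star)_i=2\sum_{j\in J}\operatorname{sign}(\tilde g_j^\top x_i)$. For $j\in J$,

$$a_j=\tilde g_j^\top u=\frac{|g_j^\top w|+|g_j^\top w^\star|}d\ge0.\tag{3}$$

We will always apply Lemma 5.3 conditionally on $w$, $w^\star$, and the projections of the rows onto their plane. In each application these determine $J$ and $\Lambda$.

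**Lemma 5.4** (Typical Slope)**.** *Fix $w,w^\star$ and $\eta\in(0,1/2]$. If $(1-o(1))N$ specified rows are independent standard Gaussians, then*

$$\mathbb P\big(\Lambda<(1-\eta)Nd/\sqrt{2\pi}\big)\le e^{-c_\eta Nd}.$$

*Proof.* For such a row,

$$a_j\mathbf 1\{j\in J\}=\tfrac12(g_j^\top u)\big(\operatorname{sign}(g_j^\top w)-\operatorname{sign}(g_j^\top w^\star)\big).$$

Its mean is $\kappa d/2=d/\sqrt{2\pi}$. The length $R$ of the planar projection of $g_j$ is independent of its direction. Restricting to $R\le R_0$ therefore multiplies the mean by $\mathbb E[R;R\le R_0]/\mathbb ER$, which exceeds $1-\eta/2$ for a suitable $R_0(\eta)$. These rows are regular for large $p$. Chernoff's inequality for variables in $[0,R_0]$ gives the claim. □

**Lemma 5.5** (Sparse Differences)**.** *Fix $\delta>0$ and let $n\ge cp/\log p$. With high probability, $\ker S$ contains no nonzero vector in $\{-1,0,1\}^N$ with at most $p^{1-\delta}$ nonzero entries.*

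*Proof.* Fix $X\in\mathcal X$ and such a vector $a$. Each coordinate of $Sa$ vanishes with probability at most $1/2$ over $G$. Lemma 5.1 gives $\mathbb P(Sa=0)\le2^{-n/10}$. There are at most $(2N+1)^{p^{1-\delta}}=e^{o(n)}$ choices of $a$. □

### 5.2 Proof of Proposition 2.1

Almost surely there are $2\sum_{j<p}\binom{N-1}j\le2(ef)^p$ codes (Cover, 1965). Thus $H\le p\log f+O(p)$.

Let $\theta$ be the angle between $w^\star$ and an independent uniform vector. Jensen's inequality gives

$$e^{-H}\le\mathbb E\operatorname{vol}(\sigma^\star)=\mathbb E(1-\theta/\pi)^N.$$

The right side is at most $\mathbb P(\theta<1)+(1-1/\pi)^N\le e^{-cp}$. By (2) and $\theta\ge d$, it is also at most

$$\sqrt p\int_0^\infty r^{p-2}e^{-Nr/\pi}\,dr\le\sqrt p\,(\pi/f)^{p-1}.$$

These give the two lower bounds on $H$.

For the variance, let $Z=-\log\operatorname{vol}(\sigma^\star)$, and let $Z_j$ be the same quantity with row $j$ deleted. Then $e^{-(Z-Z_j)}$ is the conditional probability of the realized bit $\sigma_j^\star$, given $G$ and the other bits. Hence

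$$\mathbb E(Z-Z_j)^2\le2\max_{0<x\le1}x\log^2x<2.$$

By rotational invariance we may hold $w^\star$ fixed. The Efron–Stein inequality over the rows then gives $\operatorname{Var}Z\le2N$. □

### 5.3 Proof of Theorem 2.2

Fix $w^\star$.

**Enumerating Codes by Vertices.** For each code $\sigma$, the cone $\{w:\sigma_jg_j^\top w\ge0\text{ for all }j\}$ is pointed and is generated by its extreme rays. Call a unit vector $v$ on such a ray a *vertex* of $\sigma$. Almost surely, $v$ is orthogonal to exactly $p-1$ rows. The pair $(\sigma,v)$ is determined by this set $I$ of rows, one of its two unit normals, and the set $J\cap I$.

Fix $I$ and choose the normal $v$ at random. The linear Blaschke–Petkantschin formula (Schneider & Weil, 2008, Theorem 7.2.1) describes the resulting law. The vector $v$ is uniform. Given $v$, the directions $(\hat g_j)_{j\in I}$ have density $|\det|/\mathbb E|\det|$ relative to independent uniform directions in $v^\perp$. This density is at most $e^p$, because $|\det|\le1$ and

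$$\mathbb E|\det|\ge\mathbb E\det{}^2=\frac{(p-1)!}{(p-1)^{p-1}}\ge e^{-p}.$$

Let $\mathbb P'$ be the law under which $v$ is uniform and, given $v$, the rows are independent. Rows in $I$ are standard Gaussian in $v^\perp$, and the others are standard Gaussian in $\mathbb R^p$. Put $\ell=f\|v-w^\star\|$.

Consider any property $E$ that depends on the rows only through their directions. There are $2^p\binom N{p-1}\le C^pf^{p-1}$ choices in the enumeration, so (2) gives

$$\mathbb E\,\#\{(\sigma,v)\text{ with property }E\}\le C^p\int_0^{2f}\ell^{p-2}\max_{J\cap I}\mathbb P'(E\mid\ell)\,d\ell.\tag{4}$$

Under $\mathbb P'$, every row is standard Gaussian in $\{v,w^\star\}^\perp$. Lemmas 5.3 and 5.4 therefore apply with $w=v$ and $Nd=p\ell$. We now count the pairs satisfying $\mathcal X$ and $S\sigma=S\sigma^\star$.

**Distant Vertices.** Take $\eta=1/2$ in Lemma 5.4. The contribution of $\ell\ge L$ to (4) is at most

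$$C^p\int_L^{2f}\ell^{p-2}\Big[e^{-cp\ell}+(\sqrt p\,\ell)^{-n}\Big]d\ell.$$

The first term tends to zero for a sufficiently large constant $L$. Since $n\le p-2$, the second is at most

$$C^pf^p(N/\sqrt p)^{-n}\le C^pf^{-\varepsilon p}\to0.$$

Thus, with high probability, all vertices of every consistent code lie within $L/f$ of $w^\star$. This includes $\sigma^\star$ itself. By convexity, the same bound holds for every unit vector in their cones, which proves the distance claim.

**Nearby Vertices with Many Changed Bits.** Suppose $\ell\le L$ and $|J|\ge p^{0.99}$. By (2), the expected number of rows with $|\hat g_j^\top w^\star|\le p^{0.48}/N$ is at most $p^{0.98}$. With high probability there are at most $p^{0.99}/2$ of them. We include this event in $E$.

Under $\mathbb P'$, call a row exceptional if its norm is below $\sqrt p/2$ or its planar projection is longer than $p^{0.05}$. The probability of having at least $p^{0.95}$ exceptional rows is at most

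$$\big(2Ne^{-p^{0.1}/2}\big)^{p^{0.95}}\le e^{-p^{1.05}/4}.$$

Otherwise, (3) shows that at least $p^{0.99}/4$ regular indices in $J$ have $a_j\ge p^{-0.02}/(2L)$. Then $\Lambda\ge p^{0.9}$. By Lemma 5.3, the contribution to (4) is at most

$$(CL)^p\big(e^{-p^{1.05}/4}+p^{-0.4n}\big).$$

This tends to zero because $n\log p\ge(p\log f)/A$.

**Few Changed Bits.** Lemma 5.5, applied to $(\sigma-\sigma^\star)/2$, excludes $1\le|J|\le p^{0.99}$. The only consistent code is therefore $\sigma^\star$. □

### 5.4 Proof of Theorem 2.1

In the wide case, part (a) follows from Theorem 2.2. We first set up part (b) for both cases.

#### 5.4.1 The Linear Estimator and a Change of Measure

Given $X$ and $w^\star$, the score $Y_i^\star$ has mean $\frac{2N}\pi\arcsin(\hat x_i^\top w^\star)$ and variance at most $N$. Moreover,

$$\mathbb E\big(\arcsin(\hat x_i^\top w^\star)-x_i^\top w^\star/\sqrt p\big)^2=O(p^{-2}).$$

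Since $n/N\to0$, it follows that

$$\mathbb E\Big\|Y^\star-\frac{2N}{\pi\sqrt p}X^\top w^\star\Big\|^2=o(N^2).$$

Let $P$ project onto the column space of $X$, and define

$$w_{\rm lin}=\frac{\pi\sqrt p}{2N}X(X^\top X)^{-1}Y^\star.$$

Then $\|w_{\rm lin}-Pw^\star\|\to0$ and $\|Pw^\star\|^2-\alpha\to0$ in probability. Projecting $w_{\rm lin}$ onto the unit ball gives $\mathrm{MMSE}_n\le1-\alpha+o(1)$.

For the reverse inequality, draw $w$ from the posterior, independently of $w^\star$ given the data, and put $\rho=w^\top w^\star$. Then

$$\mathrm{MMSE}_n=1-\mathbb E\rho,\qquad\mathrm{Rec}_n^2\le\mathbb P(\mathtt{sign}(Gw)=\sigma^\star).\tag{5}$$

The second relation holds because the square of the largest posterior probability is at most the sum of the squares. It suffices to show that the last probability tends to zero, and that $\mathbb P(\rho\ge\alpha+\zeta)\to0$ for every fixed $\zeta>0$.

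**Counting Typical Score Vectors.** Fix $\eta\in(0,1/2]$. Let $\mathcal E(r)$ be the image of the ball of radius $r$ under $\frac{2N}{\pi\sqrt p}X^\top$. This map sends $w_{\rm lin}$ to $Y^\star$, so $Y^\star\in\mathcal E(\sqrt\alpha+\eta)$ with high probability.

Changing one code bit changes every score by $\pm2$. All score vectors therefore lie in two cosets of $4\mathbb Z^n$ determined by $S$. On $\mathcal X$, cubes of side $4$ centered in $\mathcal E(\sqrt\alpha+\eta)$ are contained in $\mathcal E(\sqrt\alpha+2\eta)$. Comparing volumes, the number of score vectors in the smaller ellipsoid is at most

$$2\cdot4^{-n}\Big(\frac{2N}{\pi\sqrt p}\Big)^n\det(X^\top X)^{1/2}\Big(\frac{2\pi e}n\Big)^{n/2}(\sqrt\alpha+2\eta)^n.$$

Here $(\sqrt\alpha+2\eta)^n\le\alpha^{n/2}e^{2\eta p}$, and

$$\mathbb E\det(X^\top X)=\frac{p!}{(p-n)!}=e^{o(p)}(p/e)^n(1-\alpha)^{-(p-n)}.$$

By Markov's inequality, with high probability the count is at most

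$$K:=e^{3\eta p}\Big(\frac N{\sqrt{2\pi p}}\Big)^n(1-\alpha)^{-(p-n)/2}\le e^{3\eta p}\Big(\frac N{\sqrt p}\Big)^n.\tag{6}$$

The last step uses $-(1-\alpha)\log(1-\alpha)\le\alpha$.

**Passing to Independent Neurons.** Let $M(y)$ be the probability of the score vector $y$, given $G$ and $X$. By (6), $M(Y^\star)\ge1/(pK)$ with high probability.

Let $\mathbb P_0$ be the law under which $w$ is uniform and independent of everything else. The posterior coupling has density $\mathbf 1\{Y(w)=Y^\star\}/M(Y^\star)$ relative to $\mathbb P_0$. Every event $E$ therefore satisfies

$$\mathbb P(E)\le o(1)+pK\,\mathbb P_0\big(E,\ Y(w)=Y^\star\big).\tag{7}$$

#### 5.4.2 The Wide Case

Apply (7) to

$$E=\mathcal X\cap\{\|Pw^\star\|\ge\sqrt\alpha-\eta\}\cap\{\rho\ge\alpha+\zeta\}.$$

The first two events have high probability, and $K\le C^pf^{(1-\varepsilon)p}$. We split the right side of (7) according to $d=\sqrt{2(1-\rho)}$.

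**Very Small Distances.** By (2), the range $d\le f^{-1+\varepsilon/2}$ contributes at most $C^pf^{1-\varepsilon p/2}\to0$.

In the remaining range, $Nd\ge pf^{\varepsilon/2}$. Probabilities of the form $e^{-c_\eta Nd}$ are then negligible even after multiplication by $pK$. By Lemma 5.4 we may assume $\Lambda\ge(1-\eta)Nd/\sqrt{2\pi}$. The bound of Lemma 5.3, multiplied by $pK$, is consequently at most

$$e^{C\eta p}\,d^{-n}(1-\alpha)^{-(p-n)/2}.\tag{8}$$

The width has canceled from this expression.

**Intermediate Distances.** By (2) and (8), the remaining distances $d\le d_0$ contribute at most $C^pd_0^{\,p-n-1}$. Since $p-n\ge p/(2A)$, this tends to zero for a small constant $d_0$ that does not depend on $\eta$.

**Macroscopic Distances.** Let $d\ge d_0$. We first show that a collision forces $X^\top u$ to be small. Fix $w$, $w^\star$, and $X\in\mathcal X$ with $\|X^\top u\|>\eta\sqrt p$, and put $\vartheta=X^\top u/\|X^\top u\|$. Then

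$$\vartheta^\top(Y(w)-Y^\star)=\sum_j\big(\operatorname{sign}(g_j^\top w)-\operatorname{sign}(g_j^\top w^\star)\big)\,\vartheta^\top S_{\cdot j}$$

is a sum of independent, identically distributed terms. They are uniformly subgaussian, since Lemma 5.1 gives

$$\mathbb Ee^{s\vartheta^\top S_{\cdot j}}\le\prod_i\cosh(10s\vartheta_i)^{1/10}\le e^{5s^2}.$$

Because $\arcsin'\ge1$ and $\vartheta_i$ has the sign of $x_i^\top(w-w^\star)$, each term has mean

$$\frac2\pi\sum_i\vartheta_i\big(\arcsin(\hat x_i^\top w)-\arcsin(\hat x_i^\top w^\star)\big)\ge\frac{\eta d_0}\pi.$$

A collision thus has probability at most $e^{-c_\eta N}$, which is negligible.

We may now assume $\|X^\top u\|\le\eta\sqrt p$. Let $P'$ project onto the column space of $\Pi_u^\perp X$. On $\mathcal X$, applying $\Pi_u^\perp$ moves each unit vector in the column space of $X$ by at most $C\eta$. Hence

$$\|P'w^\star\|\ge\|Pw^\star\|-C\eta\ge\sqrt\alpha-C\eta.$$

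Since $P'u=0$, we also have $\|P'w^\star\|^2=\frac{1+\rho}2\|P'm\|^2$. Therefore

$$B:=\|P'm\|^2\ge b_\rho-C\eta,\qquad b_\rho:=\frac{2\alpha}{1+\rho}\in\Big[\alpha,\,1-\frac1{4A}\Big].\tag{9}$$

The variable $B$ has the law of $\chi_n^2/(\chi_n^2+\chi_{p-1-n}^2)$, with independent chi-square variables. For $\alpha\le b<1$, Chernoff's inequality applied to $(1-b)\chi_n^2-b\chi_{p-1-n}^2$ gives

$$\mathbb P(B\ge b)\le\Big(\frac b\alpha\Big)^{n/2}\Big(\frac{1-b}{1-\alpha}\Big)^{(p-1-n)/2}.$$

The logarithm of this bound vanishes at $b=\alpha$ and is $Cp$-Lipschitz on $[\alpha,1-\frac1{4A}]$. Thus (9) has probability at most

$$e^{C\eta p}\Big(\frac2{1+\rho}\Big)^{n/2}\Big(\frac{1+\rho-2\alpha}{(1+\rho)(1-\alpha)}\Big)^{(p-n)/2}.\tag{10}$$

Event (9) depends only on $\Pi_u^\perp X$, and Lemma 5.3 holds conditionally on this matrix. We may therefore multiply (8), (10), and the density of $\rho$. In the present range that density is at most $e^{o(p)}(1-\rho^2)^{p/2}$. The product is at most

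$$e^{C\eta p}\left[\frac{(1-\rho)(1+\rho-2\alpha)}{(1-\alpha)^2}\right]^{(p-n)/2}=e^{C\eta p}\left[1-\Big(\frac{\rho-\alpha}{1-\alpha}\Big)^2\right]^{(p-n)/2}.$$

For $\rho\ge\alpha+\zeta$, this is at most $\exp(C\eta p-\zeta^2p/(4A))$. Choosing $\eta$ small proves that $\mathbb P(\rho\ge\alpha+\zeta)\to0$.

It remains to rule out equal codes. A variance calculation gives

$$\mathbb E\big\|G^\top\sigma^\star/(\kappa N)-w^\star\big\|^2\le\frac p{\kappa^2N}\to0.$$

The same holds for the posterior sample, because $(G,w)$ and $(G,w^\star)$ have the same law. Outside an event of vanishing probability, equal codes therefore force $\rho\to1$. We have just excluded this, so (5) proves part (b).

#### 5.4.3 The Bounded Case

Here $n=O(p/\log p)$, $\alpha\to0$, and $H\asymp p$. Call a code *typical* if $|\log\operatorname{vol}(\sigma)+H|\le p^{2/3}$. By Proposition 2.1, $\sigma^\star$ is typical with high probability.

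Fix $\delta\in(0,0.02]$. Let $\mathcal H$ be the event that $\|G\|\le3\sqrt N$ and at most $p^{1-\delta}/2$ rows have $|g_j^\top w^\star|\le p^{-2\delta}$. This event has high probability.

On $\mathcal H$, only $O(p^{0.9})$ rows are irregular for any given plane. If $|J|\ge p^{1-\delta}$, then (3) and $d\le2$ give $\Lambda\ge p^{1-4\delta}$. Since $f^n=e^{o(p)}$, Lemma 5.3 yields

$$\mathbb P_0\big(\mathcal X,\ \mathcal H,\ |J|\ge p^{1-\delta},\ Y(w)=Y^\star\ \big|\ w,w^\star\big)\le e^{C\delta p}(N/\sqrt p)^{-n}.\tag{11}$$

**Part (a).** The estimator outputs any typical code consistent with the data. Lemma 5.5 excludes competitors with $1\le|J|\le p^{1-\delta}$. Any other typical competitor occupies volume at least $e^{-H-p^{2/3}}$. By (11) and Markov's inequality, the probability that one exists is at most

$$o(1)+\exp\big(H+p^{2/3}+C\delta p-(1+\varepsilon)H\big).$$

This tends to zero for small $\delta$.

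**Part (b).** The code of the posterior sample is also typical with high probability. The typical codes with $|J|<p^{1-\delta}$ have total volume at most

$$(N+1)^{p^{1-\delta}}e^{-H+p^{2/3}}=e^{-H+o(p)}.$$

By (6), $K\le e^{3\eta p+(1-\varepsilon)H}$. For small $\eta$, inequality (7) therefore gives $\mathbb P(|J|<p^{1-\delta})\to0$. In particular, $\mathrm{Rec}_n\to0$.

For the remaining pairs, (6), (7), and (11) give

$$\mathbb P\big(\rho\ge\zeta,\ |J|\ge p^{1-\delta}\big)\le o(1)+p\exp\big(3\eta p+C\delta p-\zeta^2p/2\big).$$

This tends to zero when $\eta$ and $\delta$ are small. Together with (5), it completes the proof. □

### 5.5 Proof of Proposition 2.2

Let $r=\lfloor(p-1)/2\rfloor$. A sum of $r$ columns of $S$ takes at most $(r+1)^n\le p^n$ values, whereas there are $\binom Nr\ge f^r>p^n$ sets of $r$ columns. Two such sets have the same sum. Their difference is a nonzero vector $a\in\{-1,0,1\}^N$ with $Sa=0$ and support of size at most $p-1$.

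Extend this support to a set $I$ of $p-1$ rows, and let $v$ be a unit normal to them. These rows are linearly independent, and no other row is orthogonal to $v$. Small perturbations of $v$ therefore realize every sign pattern on $I$ while leaving the other signs unchanged. Two of the resulting codes differ by exactly $2a$, so they have the same scores. □
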